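# On the Locality of Bounded Growth in High Dimensions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Wireless and overlay networks are often modeled as unit ball graphs of a metric space with doubling dimension $\rho$. Kuhn, Moscibroda, and Wattenhofer showed that a $(2,2^{4\rho})$-network decomposition of such a graph can be computed in $O(\log^* n+2^{8\rho})$ rounds if nodes know the distances to their neighbors. Later work removed the need for distances, but the deterministic log-star bounds remained exponential in $\rho$. We show that a decomposition with the same parameters can be computed deterministically in $O(\log^* n+\rho^3\log^3(2\rho))$ rounds, without any distance information. We also compute a maximal independent set in $\tilde O(\rho)\log^* n+\tilde O(\rho^4)$ rounds, where $\tilde O$ hides factors polylogarithmic in $\rho$. Our algorithms assume that upper bounds on $n$ and $\rho$ are known, and that message size and local computation are unrestricted.

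**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]: Nonnumerical Algorithms and Problems; G.2.2 [Discrete Mathematics]: Graph Theory

**General Terms:** Algorithms, Theory

**Keywords:** bounded growth, distributed algorithms, doubling dimension, local rounding, maximal independent set, network decomposition, ruling sets

## 1. INTRODUCTION

Geometry makes distributed symmetry breaking easier. If a network is defined by proximity in a space of constant dimension, it can be clustered and colored in $O(\log^* n)$ rounds, however dense it is. The constant in this statement, however, grows exponentially with the dimension. This is harmless in the plane. For a space that describes obstacles, latencies, or similarity of data, it can cancel the advantage of having a geometry at all. Already at dimension $\log\log n$, the known deterministic bounds for geometric networks are worse than those for arbitrary graphs. In this paper, we show that the exponential dependence can be avoided.

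### 1.1 Model

The network is a *unit ball graph* (UBG) $G=(V,E)$: its nodes are points of a metric space, and its edges are the pairs at metric distance at most 1. We assume that every closed ball of the space is covered by at most $2^\rho$ closed balls of half the radius, where $\rho\ge1$. Thus $\rho$ is an upper bound on the *doubling dimension*.

We use the synchronous LOCAL model [18], which limits neither message size nor local computation. Nodes have distinct positive IDs of $O(\log n)$ bits. They know $\rho$ and an upper bound $n$ on $|V|$. They know neither coordinates nor distances.

A *$(d,c)$-decomposition* [1] is a partition of $V$ into clusters that induce connected subgraphs of diameter at most $d$, together with a coloring of the clusters by at most $c$ colors in which adjacent clusters differ. In a *weak* decomposition, the diameter of a cluster is measured by distances in $G$. A set is *$r$-ruling* if every node is within $r$ hops of it. A maximal independent set (MIS) is an independent 1-ruling set.

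Logarithms are to base 2. Throughout, $D$ is the smallest positive integer with $(28D)^\rho<2^D$, so that
$$D=\Theta(\rho\log(2\rho)).$$
Constants in $O(\cdot)$ never depend on $\rho$ or $n$.

### 1.2 Results

The main theorem of Kuhn, Moscibroda, and Wattenhofer [17, Theorem 5.6] gives a $(2,2^{4\rho})$-decomposition in $O(\log^* n+2^{8\rho})$ rounds, using distances. Our main result (Theorem 5.3) gives, for every fixed $\varepsilon>0$, a deterministic algorithm that computes a $(2,2^{(3+\varepsilon)\rho})$-decomposition in
$$O(\log^* n+D^3)$$
rounds without distances. The dependence on the dimension is polynomial, and it is added to $\log^* n$ rather than multiplied by it. The theorem of [17] also bounds the message size. We do not retain that bound.

On the way, we compute an independent 2-ruling set in the same time (Theorem 4.4). For that problem, a polynomial dependence on $\rho$ is necessary. We also obtain a weak $(O(D),O(D))$-decomposition, a MIS, and a $(\Delta+1)$-coloring in $O(D\log^* n+D^4)$ rounds, where $\Delta$ is the maximum degree (Corollary 5.2).

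The main new tool is the recursive search of Section 3, which selects a sparse set of nodes in a UBG of arbitrarily large degree. Sections 4 and 5 turn this set into a decomposition by means of known rounding and clustering techniques. Section 2 reviews earlier work, and Section 6 concludes.

## 2. RELATED WORK

The algorithm of [17] uses distances to thin out the network scale by scale. Faster coloring algorithms [3] reduce its term $2^{8\rho}$ to $2^{4\rho}$. Without distances, and for constant growth parameters, a MIS was first computed in $O(\log\Delta\log^* n)$ rounds deterministically [16] and in $O(\log\log n\log^* n)$ rounds with randomization [12].

The closest earlier result is the deterministic $O(\log^* n)$ MIS algorithm of Schneider and Wattenhofer [23], which needs no distances and uses small messages. Its analysis bounds the number of log-star phases in terms of the number of independent nodes in a neighborhood. On UBGs, the resulting factor in front of $\log^* n$ is at least exponential in $\rho$. The clusterings of Chang, Dani, and Hayes [5] build on this algorithm and treat the growth parameters as constants.

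Two further results concern ruling sets. Flin et al. [11, Lemma 2.1] compute an independent 2-ruling set with high probability in $\mathrm{poly}(\log k,\log\log n)$ rounds if balls of radius 4 contain at most $k$ independent nodes. On UBGs this is polynomial in $\rho$, but it is randomized and is not a log-star bound. Kuhn, Maus, and Weidner [15] compute an independent $O(k)$-ruling set in $O(k+\log^* n)$ rounds, given a cover of the edges by cliques with at most $k$ cliques per node.

On general graphs, deterministic decomposition in polylogarithmic time is due to Rozhoň and Ghaffari [22]. Ghaffari and Grunau [13] compute an $(O(\log n),O(\log n))$-decomposition in $\log^2 n$ rounds and a MIS in $\log^{5/3}n$ rounds, up to $\mathrm{poly}(\log\log n)$ factors. When balls contain few nodes, algorithms can be accelerated by using a coloring of a power graph in place of IDs (see [4]). This requires small degrees, and it multiplies $\log^* n$ by the exponent of the power graph.

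We borrow several ideas. The thresholds of Section 3 are an interval version of the technique of Cole and Vishkin [6], which [23] applies to a node and its smallest neighbor. Section 4 rests on the rounding theorem of Faour et al. [9] and follows their derandomization of Luby's algorithm [20], with probabilities obtained by the doubling process of Fischer, Ghaffari, and Kuhn [10]. Playing exponential decay against slow growth is also central to the work of Csóka et al. [7]. The clustering rule of Section 5 comes from [8, 19, 21]. Such rules were derandomized on general graphs in [13, 14].

## 3. SPARSIFICATION WITHOUT DISTANCES

From now on, $d(u,v)$ is the hop distance in $G$, and $B_r(v)$ is the set of nodes within $r$ hops of $v$. For an induced subgraph $H$, we write $d_H$ and $B^H_r$. The size of a largest independent subset of $X\subseteq V$ is $\alpha(X)$. Let $g(r)=(4r)^\rho$. The geometry enters only through the following standard bound.

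**Lemma 3.1.** *For every $v$ and $r\ge1$, we have $\alpha(B_r(v))\le g(r)$. Moreover, $\alpha(B_3(v))\le2^{3\rho}$ and $\alpha(B_{7D}(v))<2^D$. If all degrees of $G[S]$ are less than an integer $K$, then $|S\cap B_r(v)|\le Kg(r)$.*

PROOF. The set $B_r(v)$ lies in a metric ball of radius $r$. This ball is covered by at most $2^{\rho\lceil\log 2r\rceil}\le g(r)$ balls of radius at most $1/2$, and the nodes in each of these form a clique. For $r=3$ the count is $2^{3\rho}$, and $g(7D)<2^D$ by the choice of $D$. The last claim holds because $S$ is a union of $K$ independent sets. □

Since $b/\log(28b)$ is increasing for $b\ge1$, we also have
$$(28b)^\rho<2^b\qquad\text{for all }b\ge D.\tag{1}$$

We repeatedly use Linial's algorithm [18]. Given a proper $m$-coloring of a graph with degrees less than $K$, it computes a proper $O(K^2)$-coloring in $O(\log^* m)$ rounds. Another $O(K^2)$ rounds reduce the number of colors to $K$.

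### 3.1 Basic Algorithm

Each node will search for the ID of a nearby node, in such a way that the nodes of any neighborhood together find only few different IDs. We first describe the search as if every node knew the whole graph.

Let $H$ be an induced subgraph of $G$, and let $q:V(H)\to\{1,\dots,m\}$ be any function. For a node $x$ of $H$, consider the interval of integers
$$J(x)=\Big[\min_{y\in B_2^H(x)}q(y),\ \min_{y\in B_1^H(x)}q(y)\Big].$$
The *level* of a positive integer is one plus the exponent of 2 in its prime factorization. Between two different integers of equal level there is one of higher level. Hence $J(x)$ has a unique element of highest level. We call it the *threshold* $\tau(x)$ and denote its level by $q'(x)$. The values of $q'$ are at most $\varphi(m):=1+\lfloor\log m\rfloor$.

**Lemma 3.2.** *(a) If $x,y$ are adjacent in $H$ and $q'(x)=q'(y)$, then $\tau(x)=\tau(y)$.*

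*(b) If no node of $B_2^H(x)$ has $q$-value $\tau(x)$, then the distance in $H$ from $x$ to $\{y:q(y)<\tau(x)\}$ is exactly 2.*

PROOF. (a) We have $B_1^H(x)\subseteq B_2^H(y)$ and $B_1^H(y)\subseteq B_2^H(x)$. So the lower end of each of $J(x)$ and $J(y)$ is at most the upper end of the other, and their union is an interval. If the two thresholds differed, this union would contain an integer of higher level than both, which is impossible.

(b) Both ends of $J(x)$ are values of nodes in $B_2^H(x)$, so $\tau(x)$ lies strictly between them. Thus $B_2^H(x)$ contains a node of value below $\tau(x)$, and $B_1^H(x)$ does not. □

The input of the search is a set $W\subseteq V$, a function $q:W\to\{1,\dots,m\}$, and an integer $k\ge1$. Every $z\in W$ evaluates $\mathrm{Search}(G[W],q,z,k)$ as given in Algorithm 1. We call $z$ the *origin* of all resulting calls. Ties are broken by IDs.

**Algorithm 1** Search$(H,q,v,k)$, evaluated by origin $z$

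```
 1: if k = 0 then return q(v) fi;
 2: let τ and q' be the thresholds and levels of (H,q);
 3: a := Search(H, q', v, k−1);
 4: X := {x ∈ V(H) : q'(x) = a};  u := v;
 5: if d_H(v,X) ≤ 1 then
 6:    u := a node of X with d_H(v,u) ≤ 1;
 7:    if q(x) = τ(u) for some x with d_H(u,x) ≤ 2 then return τ(u) fi;
 8:    X := {x ∈ V(H) : q(x) < τ(u)}
 9: fi;
10: ℓ := d_H(u,X);
    u' := the node two steps from u on a shortest path in H from u to X;
11: Y := {x ∈ V(H) : d_H(x,X) = ℓ};  Y' := {x ∈ V(H) : d_H(x,X) = ℓ−2};
12: if α(Y' ∩ B_{3D}(z)) < α(Y ∩ B_{3D}(z)) then (Y,u) := (Y',u') fi;
13: return Search(H[Y], q restricted to Y, u, k)
```

Line 3 solves the same problem for exponentially smaller values. Its answer leads either to a value of $q$ or to two nearby layers with no edge between them. In the second case, moving to the lighter layer halves the number of independent nodes around the origin. This is why the depth of the recursion depends on $D$ and not on $2^\rho$.

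For the analysis, we give each call a *budget*. The initial call has budget $D$. A call made in line 3 has the budget of its caller, and a call made in line 13 has one less.

**Lemma 3.3.** *Every call has a budget $j\ge1$ and satisfies $d(z,v)\le3(D-j)$. It terminates and returns the $q$-value of a node in $B^H_{3j}(v)$. If it reaches line 10, then $2\le\ell\le3j$.*

PROOF. Say that a call with budget $j\in\{0,\dots,D\}$ is *valid* if
$$v\in V(H),\qquad d(z,v)\le3(D-j),\qquad \alpha\big(V(H)\cap B_{3D}(z)\big)<2^j .$$
The initial call is valid by Lemma 3.1. In a valid call, $V(H)\cap B_{3D}(z)$ contains $v$, so $j\ge1$. We show by induction on $k+j$ that a valid call makes only valid calls and has the stated properties. This is clear for $k=0$.

Let $k\ge1$. The call in line 3 is valid, so $d_H(v,X)\le3j$ after line 4. If the test in line 5 fails, then $2\le\ell\le3j$. Otherwise, either line 7 returns the value of a node in $B_3^H(v)$, or $\ell=2$ by Lemma 3.2(b).

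Whenever line 10 is reached, $u$ and $u'$ both lie in $B_3^H(v)$. The layers $Y$ and $Y'$ are disjoint, and no edge of $H$ joins them. As $H$ is induced, no edge of $G$ joins them either. Hence
$$\alpha(Y\cap B_{3D}(z))+\alpha(Y'\cap B_{3D}(z))\le\alpha(V(H)\cap B_{3D}(z))<2^j .$$
The call in line 13 is therefore valid with budget $j-1$. It returns the value of a node whose distance from $v$ in $H$ is at most $3+3(j-1)=3j$. □

Different origins may choose different layers. However, the layers are subsets of the whole graph, and each is specified by a few numbers. This limits the number of possible outcomes.

**Lemma 3.4.** *Let $M=\varphi^{(k)}(m)$, where $\varphi^{(k)}$ is the $k$-fold iterate of $\varphi$. For every node $y$, the initial calls of the origins in $B_{3D+1}(y)$ return at most*
$$2^{-(D+2)}\big(2^{D+2}M\big)^{\binom{k+D}{k}}$$
*different values.*

PROOF. Consider only calls whose origin is in $B_{3D+1}(y)$. By Lemma 3.3, every node $u$ chosen in line 6 lies in $B_{6D+1}(y)\subseteq B_{7D}(y)$.

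For each pair $(H,q)$, count the different values returned by calls with this pair, last argument $i$, and budget $j$. Let $\nu(i,j)$ be the maximum of these counts and 1. Then $\nu(0,j)\le M$ and $\nu(i,0)=1$.

Let $i,j\ge1$ and fix $(H,q)$. This fixes $\tau$ and $q'$, so there are at most $\nu(i-1,j)$ possibilities for $a$. Fix $a$ as well.

- If the test in line 5 fails, $X$ is determined. The set $Y$ in line 13 is then one of the $3D+1$ layers at distances $0,\dots,3D$ from $X$.
- Otherwise $q'(u)=a$. By Lemma 3.2(a), nodes with $q'$-value $a$ and different thresholds are non-adjacent. By Lemma 3.1, there are thus fewer than $2^D$ possibilities for $\tau(u)$. Each gives one possible return value in line 7 and two possible sets $Y$ in line 13.

Each set $Y$ leads to at most $\nu(i,j-1)$ return values. Using $3D+1\le2^D$, we get
$$\nu(i,j)\le\nu(i-1,j)\Big(2^D+(2^{D+1}+3D+1)\,\nu(i,j-1)\Big)\le2^{D+2}\,\nu(i-1,j)\,\nu(i,j-1).$$
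So $P=2^{D+2}\nu$ satisfies $P(i,j)\le P(i-1,j)P(i,j-1)$, and $P(i,j)\le2^{D+2}M$ if $i=0$ or $j=0$. By Pascal's rule, $P(i,j)\le(2^{D+2}M)^{\binom{i+j}{i}}$. All initial calls share one pair and have $(i,j)=(k,D)$. □

### 3.2 Local Implementation

The recursion tree may be very large. The number of rounds, however, depends only on its depth.

**Lemma 3.5.** *Every origin can evaluate its initial call in $O(k+D^2)$ rounds.*

PROOF. The origin $z$ collects the subgraph induced by $B_{t_0}(z)$, with all inputs, where $t_0=2k+(3D+2)D+3D$. Say that $z$ knows a set or a function *up to radius $t$* if it knows its restriction to $B_t(z)$.

Suppose that $z$ knows $V(H)$ and $q$ up to radius $t\le t_0$. Then it knows $\tau$ and $q'$ up to radius $t-2$. Given $a$ or $\tau(u)$, it knows $X$ up to the same radius. Since $\ell\le3D$, it knows $Y$ and $Y'$ up to radius $t-2-3D$ once $\ell$ is given.

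Thus a call in line 3 loses 2 in radius, and a call in line 13 loses at most $3D+2$. A returning call passes only a number to its caller, so the caller loses nothing. A chain of nested calls contains at most $k$ calls of the first kind and $D-1$ of the second. In every call, $z$ therefore knows all sets and functions up to radius $3D$. This suffices for line 12. It also suffices for the other decisions, which by Lemma 3.3 inspect only $B^H_{3j}(v)\subseteq B_{3D}(z)$. □

**Corollary 3.6.** *Given $W\subseteq V$, a proper $m$-coloring $q$ of $G[W]$, and $k\ge1$, a set $W'\subseteq W$ with the following properties can be computed in $O(k+D^2)$ rounds. Every node of $W$ is within $3D$ hops of $W'$, and all degrees of $G[W']$ are less than*
$$\big(2^{D+2}\varphi^{(k)}(m)\big)^{\binom{k+D}{k}}.$$

PROOF. Every $z\in W$ runs the search. It then selects and notifies a node of $W\cap B_{3D}(z)$ whose color is the returned value. Such a node exists by Lemma 3.3. Let $W'$ be the set of selected nodes. The nodes of $W'\cap B_1(y)$ are selected by origins in $B_{3D+1}(y)$, so Lemma 3.4 bounds the number of their colors. Nodes of one color are independent, so each color occurs fewer than $2^D$ times in $B_1(y)$. □

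We now apply the corollary once with a large $k$, and then a few times with $k=1$. Let
$$s=1+\log^*(\log^* n+D),\qquad\text{so that}\qquad s^3=O(\log^* n+D).\tag{2}$$

**Theorem 3.7.** *A 1-ruling set $S$ such that $G[S]$ has maximum degree $2^{O(D+s)}$ can be computed deterministically in $O(\log^* n+D^3)$ rounds.*

PROOF. There are four steps. All bounds used in them depend only on $n$ and $\rho$, and are thus known to the nodes.

1. Apply Corollary 3.6 to $V$, with the IDs as colors and with $k=\log^* n+O(1)$ such that $\varphi^{(k)}(m)\le2$. The resulting set has degrees less than $2^{(D+3)2^{k+D}}$. Linial's algorithm colors it with a new number $m$ of colors, where $\log\log m=O(\log^* n+D)$ and hence $\log^*m=O(s)$. This step takes $O(\log^* n+D^2)$ rounds.

2. Apply Corollary 3.6 with $k=1$ to the current set. Recolor the result by Linial's algorithm, starting from the current colors. This takes $O(D^2+s)$ rounds, and the new number $m'$ of colors satisfies
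$$\log m'=O\big(D(D+\log\log m)\big).$$
While $\log\log m>D$, this gives $\log m'=O((\log\log m)^2)$. After $O(s)$ repetitions we therefore have $\log\log m=O(D)$, and one more repetition gives $\log m=O(D^2)$. The current set is then $O(Ds)$-ruling.

3. As in [1], process the $O(D^2)$ bits of the colors one at a time. Remove a node if its current bit is 1 and it has a remaining neighbor whose current bit is 0. Each bit increases the ruling distance by at most 1. Two adjacent survivors would agree in all bits, so the survivors are independent. They are $r$-ruling for some $r=O(Ds+D^2)$.

4. Every node joins the cell of a nearest survivor. In $O(r)$ rounds, each survivor computes a MIS of the subgraph induced by its cell. Let $S$ be the union of these sets.

The set $S$ is 1-ruling. A ball $B_1(y)$ meets at most $g(r+1)$ cells, and each contributes at most $g(1)$ nodes to $S\cap B_1(y)$. By (1) with $b=D+s$, we have $g(r+1)g(1)=2^{O(D+s)}$. The total time is $O(\log^* n+sD^2+s^2)$. Since $sD^2\le s^3+D^3$, the claim follows from (2). □

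## 4. LOCAL ROUNDING UNDER BOUNDED GROWTH

The degrees of $G[S]$ are still exponential in $\rho$, so we cannot process its color classes one by one. We use the following special case of a result of Faour et al. instead ([9, Lemma 2.5]; see also [13, Lemma 2.2]).

**Lemma 4.1 ([9]).** *Let $F$ be a graph with a proper $\zeta$-coloring. Associate with its nodes independent 0/1 variables $X_a$, where $\Pr[X_a=1]=x_a\in[p,1/2]$. Let*
$$U=\sum_a u_aX_a,\qquad C=\sum_{\{a,a'\}\in E(F)}c_{aa'}X_aX_{a'},$$
*with nonnegative coefficients known to the nodes concerned. If $\mathbb E[C]\le\mathbb E[U]/2$, then a deterministic algorithm that is given $p$ and $\zeta$ finds a 0/1 assignment with $U-C\ge0.9\,\mathbb E[U-C]$. It takes $O(\log^2(1/p)+\log(1/p)\log^*\zeta)$ rounds on $F$.*

Both of our applications have the same form. Fix $S\subseteq V$ and integers $h\ge1$ and $b\ge D$ such that $g(2h)\le2^b$ and all degrees of $G[S]$ are less than $2^b$. An *instance* consists of the following data, where $x(A)=\sum_{a\in A}x_a$.

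- Each node of $S$ owns at most $2^b$ variables. Each variable $a$ has a weight $x_a\in[2^{-b},1/4]$.
- There is a set $R\subseteq S$ of *active* nodes. Each $e\in R$ has a set $A_e$ of variables with $x(A_e)\ge1/8$. For each $a\in A_e$, it has a set $Z_{e,a}$ of variables with $a\notin Z_{e,a}$ and $x(Z_{e,a})\le1/4$.
- The node $e$ knows these sets and weights, and all these variables are owned by nodes of $B_h(e)$.

A set of *marked* variables *serves $e$ through $a$* if $a\in A_e$ is marked and no variable of $Z_{e,a}$ is marked.

Lemma 4.1 lets us serve a constant fraction of the active nodes. On a general graph, this would suggest $O(\log n)$ repetitions. Under bounded growth, $O(b)$ are enough.

**Lemma 4.2.** *After $O(h\log^* n)$ rounds of preprocessing, marks for any instance can be computed in $O(hb^2)$ rounds such that the following holds. Consider a sequence of instances in which every active node, from the second instance on, was active and unserved in the preceding instance. Then no node is active after $O(b)$ instances.*

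PROOF. In the preprocessing, Linial's algorithm colors $S$ such that nodes within $2h$ hops get different colors. By Lemma 3.1, $O(2^{4b})$ colors suffice. Let $F$ be the graph on the variables in which two variables are adjacent if their owners are within $2h$ hops. The owner's color and the variable's index at its owner form a proper coloring of $F$ with $2^{O(b)}$ colors.

Replace each $A_e$ by a minimal subset of weight at least $1/8$, so that $x(A_e)\le3/8$. Define
$$U_e=\sum_{a\in A_e}X_a,\qquad C_e=\sum_{\{a,a'\}\subseteq A_e,\ a\ne a'}X_aX_{a'}+\sum_{a\in A_e}\ \sum_{a'\in Z_{e,a}}X_aX_{a'} .$$
Then $\mathbb E[C_e]\le x(A_e)(3/16+1/4)\le\mathbb E[U_e]/2$. We apply Lemma 4.1 to $U=\sum_{e\in R}U_e$ and $C=\sum_{e\in R}C_e$, and mark the variables that are set to 1. This takes $T_0=O(b^2)$ rounds on $F$, and hence $O(hb^2)$ rounds on $G$.

If $i$ variables of $A_e$ are marked, then $U_e-C_e\le i-\binom i2\le1$. If $e$ is not served, the second sum in $C_e$ is at least $i$, so $U_e-C_e\le0$. The number of served nodes is therefore at least
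$$U-C\ \ge\ 0.9\cdot\tfrac12\cdot\tfrac18\,|R|\ \ge\ |R|/20 .$$

We now make this guarantee local. Let $T=2h(T_0+1)$, and fix a node $y$ and a radius $r\ge0$. For the analysis only, consider a second run with the same graph $F$, coloring, and weights, in which $U$ and $C$ are summed only over $R\cap B_{r+T}(y)$. By the same calculation, this run serves at least a $1/20$ fraction of $R\cap B_{r+T}(y)$.

Whether a node $e$ is served depends on variables owned within $h$ hops of $e$. Their marks depend on the inputs at variables owned within another $2hT_0$ hops. The coefficients at those variables come from active nodes within another $h$ hops. Hence the two runs serve the same nodes of $R\cap B_r(y)$. Writing $R_t$ for the active set after $t$ instances, we conclude that
$$|R_{t+1}\cap B_r(y)|\le\tfrac{19}{20}\,|R_t\cap B_{r+T}(y)| .$$
By iteration and Lemma 3.1,
$$|R_t\cap\{y\}|\le(19/20)^t\,2^b\,g(tT).$$
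We have $T\le c_0hb^2$ for an absolute constant $c_0\ge1$. For $t=cb$, inequality (1) and $\rho\le b$ give
$$g(tT)\le g(h)\,b^{3\rho}(cc_0)^\rho\le2^{b(4+\log(cc_0))}.$$
If $c$ is a sufficiently large absolute constant, then $|R_t\cap\{y\}|<1$ for every $y$. □

**Lemma 4.3.** *If all degrees of $G[S]$ are less than a known bound $K$, then a MIS of $G[S]$ can be computed in $O(\log^* n+(D+\log K)^3)$ rounds.*

PROOF. We may assume that $K$ is a power of 2. We use Lemma 4.2 with $h=2$ and $b=D+\log K+3$. The active set $R$ consists of the nodes of $S$ that are neither in the independent set built so far nor adjacent to it. Each active node owns one variable, which we identify with the node. Let $\Gamma(a)=R\cap B_1(a)$.

The weights are computed anew for each instance. They start at $1/(8K)$. In each of $\log K$ steps, every $a$ with $x(\Gamma(a))<1/8$ doubles its weight. At the end, $x_a\le1/8$ and $x(\Gamma(a))\ge1/8$ for all $a\in R$, since a node that doubles in every step reaches weight $1/8$ itself.

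Let $Z_a$ be the set of active neighbors of $a$ whose final weight is at most that of $a$. Weights never decrease, so each node doubles during an initial segment of the steps. Just after the last doubling of $a$, or at the start if $a$ never doubles, we have $x(\Gamma(a))\le1/4$. At that time all nodes of $Z_a$ have their final weights. Hence $x(Z_a)\le1/4$, and $A_e=\Gamma(e)$ and $Z_{e,a}=Z_a$ define an instance.

A marked node $a$ joins the independent set if no node of $Z_a$ is marked. For adjacent active nodes $a,a'$, we have $a\in Z_{a'}$ or $a'\in Z_a$, so they do not both join. A served node either joins or has a neighbor that joins, and thus becomes inactive. After $O(b)$ instances of $O(b^2)$ rounds each, no node is active and the set is maximal. □

**Theorem 4.4.** *In a UBG of doubling dimension at most $\rho$, an independent 2-ruling set can be computed deterministically, without distances, in $O(\log^* n+D^3)$ rounds.*

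PROOF. Apply Lemma 4.3 to the set $S$ of Theorem 3.7. As $S$ is 1-ruling, a MIS of $G[S]$ is 2-ruling. The time is $O(\log^* n+(D+s)^3)$, which is $O(\log^* n+D^3)$ by (2). □

## 5. NETWORK DECOMPOSITION

Clustering directly around the set of Theorem 4.4 gives diameter up to 4. To reach diameter 2 with few colors, we first build larger clusters that need far fewer colors, and then split them.

### 5.1 Trading Diameter for Colors

**Lemma 5.1.** *For every integer $k$ with $2\le k\le D$, a weak*
$$\Big(10k+4,\ O\big(D\cdot(20k)^{2\rho/(k-1)}\big)\Big)\text{-decomposition}$$
*can be computed deterministically in $O(k(\log^* n+D^3))$ rounds.*

PROOF. Compute an independent 2-ruling set $I$, and let every node join the cell of a nearest node of $I$. Let $Q$ be the graph on $I$ in which two nodes are adjacent if an edge of $G$ joins their cells. Neighbors in $Q$ are within 5 hops in $G$. A ball of radius $k$ in $Q$ therefore has at most $N=g(5k)=(20k)^\rho<2^D$ nodes. Put $\beta=\lceil(4N)^{1/(k-1)}\rceil$.

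Each $v\in I$ owns the variables $(v,j,\gamma)$ for integers $0\le j\le k$ and $1\le\gamma\le\beta^2$. Such a variable has weight $\beta^{-j}/4$ and *type* $\gamma$. Its *score* at $e\in I$ is $j-d_Q(v,e)$.

Fix $e\in I$. Let $w_i$ be the total weight of the variables of one type whose score at $e$ is at least $i$. This number is the same for all types. For $i\ge0$,
$$w_i\le\beta w_{i+1}+\frac{N\beta^{-k}}4\le\beta w_{i+1}+\frac1{16\beta}.\tag{3}$$
Indeed, for $j<k$, passing from $j$ to $j+1$ raises the score by 1 and divides the weight by $\beta$. Among the variables of one type with $j=k$, at most $N$ have nonnegative score.

We have $w_0\ge1/4$ and $w_{k+1}=0$. Let $\mu\ge0$ be the largest index with $w_\mu\ge1/4$. Then $w_{\mu+1}<1/4$, and two applications of (3) give
$$w_{\mu+1}\ge\frac3{16\beta},\qquad w_{\mu+2}\ge\frac1{8\beta^2}.$$
Let $A_e$ consist of all variables with score at least $\mu+2$ at $e$. Let $Z_{e,a}$ consist of the variables other than $a$ that have the type of $a$ and score at least $\mu+1$ at $e$. Then $x(A_e)\ge1/8$ and $x(Z_{e,a})<1/4$.

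All these variables are owned within $h=5k$ hops of $e$. Moreover, $g(2h)\le g(7D)^2<2^{2D}$ and $\beta^k\le2^k(4N)^2=2^{O(D)}$. So we have an instance on $S=I$ with $b=O(D)$. Initially all of $I$ is active, and we repeat the instance with the unserved nodes. By Lemma 4.2, all nodes are served after $O(D)$ repetitions, within the claimed time.

If $e$ is served in repetition $t$, it chooses one variable $a$ through which it is served. Its whole cell receives the color $(t,\gamma)$, where $\gamma$ is the type of $a$. This uses $O(D\beta^2)=O(DN^{2/(k-1)})$ colors.

At $e$, the score of $a$ exceeds that of every other marked variable of type $\gamma$ by at least 2. Along an edge of $Q$, each score changes by at most 1. So at a neighbor of $e$, no marked variable of type $\gamma$ has a higher score than $a$. It follows that neighbors in $Q$ with the same color have chosen the same variable.

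We take as clusters the connected components of the color classes in $G$. All cells that meet one cluster have chosen the same variable. The cluster thus lies within $5k+2$ hops of that variable's owner. □

**Corollary 5.2.** *In a UBG of doubling dimension at most $\rho$, a weak $(O(D),O(D))$-decomposition, a MIS, and a $(\Delta+1)$-coloring can be computed deterministically, without distances, in $O(D\log^* n+D^4)$ rounds.*

PROOF. Take $k=D$ in Lemma 5.1, and note that $(20D)^{2\rho/(D-1)}\le2^{2D/(D-1)}=O(1)$. Then process the $O(D)$ colors in turn. In $O(D)$ rounds, each cluster of the current color greedily extends the partial MIS or coloring to its own nodes. □

### 5.2 Clusters of Diameter Two

The final algorithm applies Lemma 5.1 with a constant $k$ and splits every cluster around a MIS of that cluster. This gives our main theorem.

**Theorem 5.3.** *Let $\varepsilon>0$ be fixed. In a UBG of doubling dimension at most $\rho$, where nodes know $n$ and $\rho$ but no distances, a $(2,2^{(3+\varepsilon)\rho})$-decomposition can be computed deterministically in*
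$$O\big(\log^* n+\rho^3\log^3(2\rho)\big)$$
*rounds of the LOCAL model. The hidden constant depends only on $\varepsilon$. In particular, $\varepsilon=1$ gives a $(2,2^{4\rho})$-decomposition.*

PROOF. We first describe how to split a set $X\subseteq V$. Take a MIS of $G[X]$ as the set of leaders, and assign every other node of $X$ to an adjacent leader. Each resulting piece induces a subgraph of diameter at most 2. The leaders are independent, and leaders of adjacent pieces are within 3 hops. By Lemma 3.1, each piece is adjacent to at most $2^{3\rho}-1$ other pieces of $X$. The pieces can thus be colored greedily with at most $2^{3\rho}$ colors.

Choose a constant $k\ge2$ with $2\log(20k)/(k-1)\le\varepsilon/2$. For this $k$, the bound on the number of colors in Lemma 5.1 is $O(D\,2^{\varepsilon\rho/2})$. There is a constant $\rho_0$, depending only on $\varepsilon$, such that for $\rho\ge\rho_0$ this bound is at most $2^{\varepsilon\rho}$ and $k\le D$.

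If $\rho\ge\rho_0$, we compute this weak decomposition in $O(\log^* n+D^3)$ rounds. In $O(k)$ further rounds, the node of smallest ID in each cluster learns the cluster, splits it, colors the pieces, and announces the result. The final color of a piece is the pair formed by the color of its cluster and its color within the cluster. Adjacent pieces differ in at least one of the two entries, and there are at most $2^{(3+\varepsilon)\rho}$ pairs.

If $\rho<\rho_0$, then $D=O(1)$, and Corollary 5.2 gives a MIS of $G$ in $O(\log^* n)$ rounds. We use it to split $X=V$. The adjacency graph of the pieces has constant degree, at most $2^{3\rho}-1$. Linial's algorithm, followed by color reduction, colors it with at most $2^{3\rho}$ colors in $O(\log^* n)$ rounds. □

**Remark 1:** The proofs use the metric only through Lemma 3.1. All results therefore hold for every graph with $\alpha(B_r(v))\le(4r)^\rho$ for all $v$ and all $r\ge1$. In Theorem 5.3, the factor $2^{3\rho}$ in the number of colors then becomes $12^\rho$.

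**Remark 2:** The term $\log^* n$ in Theorems 4.4 and 5.3 is necessary already on rings [18]. For Theorem 4.4, a polynomial term in $\rho$ is necessary as well. Every $n$-node graph is a UBG with $\rho=\log n$: put adjacent nodes at distance 1 and all other pairs at distance 2. On general graphs, deterministic algorithms for independent 2-ruling sets need $\Omega(\log n/\log\log n)$ rounds [2]. Hence a bound $O(\log^* n)+f(\rho)$ for this problem, or for MIS, that holds for all $n$ and $\rho$ must have $f(\rho)=\Omega(\rho/\log\rho)$. We do not claim such a lower bound for the decomposition of Theorem 5.3.

## 6. CONCLUSIONS

We have shown that unit ball graphs can be decomposed deterministically in $O(\log^* n)$ rounds plus a term polynomial in the doubling dimension, using only connectivity information. Two properties of the search make this possible. Each restriction to a layer halves the number of independent nodes around the searching node, and the locality of the recursion is governed by its depth rather than its size.

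Several questions remain open. Our MIS algorithm multiplies $\log^* n$ by $\tilde O(\rho)$, and we do not know whether $O(\log^* n)+\mathrm{poly}(\rho)$ rounds suffice there. For 2-ruling sets, the best exponent of $\rho$ lies between 1 and 3. Finally, our search collects large neighborhoods and computes independence numbers exactly. It would be interesting to obtain similar bounds with small messages and efficient local computation.
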